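\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DEOO}{\mathrm{DEOO}}
\newcommand{\Fp}{F^*_{(+)}}

\title{FaiREE Revisited: A Short Proof of the Fairness and Accuracy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-processing is a common way to make a trained classifier fair. The FaiREE algorithm of Li, Zou and Zhang does so by thresholding a score at order statistics. Its main theorem says that the output satisfies Equality of Opportunity in finite samples, and is nearly as accurate as the fair Bayes-optimal classifier when the score is close to the Bayes score. In this paper, we give a short proof of this theorem, with the same error bound and exponential confidence. The proof never identifies the fair Bayes-optimal classifier. It uses one duality inequality and one uniform convergence argument, and it removes a smallness condition on the score error that the original proof needs. The printed statement leaves two conditions tacit, on ties and on the support of the score. We make them explicit and show that the theorem is false without them.
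\end{abstract}

\section{Introduction}

Classifiers now inform decisions about credit, hiring and health, and their mistakes can fall unevenly on protected groups. Equality of Opportunity \cite{hardt} addresses this by asking the groups to have nearly equal true positive rates. The most accurate classifier under this constraint thresholds the Bayes score at a level that depends on the group \cite{menon,chzhen,zeng}. It is therefore natural to post-process a trained score by choosing one threshold for each group.

FaiREE, due to Li, Zou and Zhang \cite{fairee}, chooses the thresholds among the observed scores. Its main theorem \cite[Section 3.2.2]{fairee} guarantees both fairness and accuracy, and most of the proof concerns accuracy. That proof imports a description of the optimal fair thresholds from \cite{zeng} and looks for a candidate close to them. It then follows each estimation error through the threshold formula, the fairness constraint and the risk. However, the optimal thresholds are fair for the Bayes score, and need not be fair for the score in use. The argument thus requires the score error to be small compared with the slack in the constraint, although the theorem has no such restriction.

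In this paper, we tune a Lagrange multiplier to the score in use. The intermediate value theorem gives a multiplier whose threshold classifier is fair and satisfies complementary slackness. Weak duality compares this classifier with all fair classifiers at once, and the multiplier cancels from the resulting bound. The classifier lies on the curve of thresholds that FaiREE searches, so uniform convergence of empirical distribution functions finishes the proof.

The theorem cannot be proved word for word, because it fails when scores are tied or when their support has gaps. We break ties at random, which changes nothing for continuous scores. We also state as a hypothesis the strict monotonicity of one distribution function, which the original proof uses as well. Section~\ref{sec:examples} shows that neither provision can be omitted.

\paragraph{Additional Related Works.} The closest argument is that of Chzhen, Denis, Hebiri, Oneto and Pontil \cite{chzhen}. For exact Equality of Opportunity, they derive the curve of optimal thresholds by weak duality. They then prove consistency of a plug-in rule through an intermediate classifier that combines the estimated score with a population multiplier. We borrow both ideas. Their multiplier equalizes plug-in estimates of the true positive rates, whereas ours is tuned to the true rates, so that no constraint error has to be tracked. Hou and Zhang \cite{hou} tune a multiplier to the empirical rates in a different algorithm, and obtain minimax rates under further assumptions. Other post-processing rules with inexact scores are analyzed in \cite{chen,xian}. The federated version of FaiREE \cite{yin} keeps the smallness condition in its accuracy theorem.

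The fairness half of our proof is the order statistics argument of \cite{fairee} in condensed form, and that technique goes back to Neyman--Pearson classification \cite{tong}. The uniform control of threshold pairs by the Dvoretzky--Kiefer--Wolfowitz inequality is standard; see for instance \cite{fan}.

\textbf{Paper Organization.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} recalls the algorithm and states the theorem with its three ingredients. Section~\ref{sec:more} gives a variant and compares the two proofs, and Section~\ref{sec:examples} contains the counterexamples. The complete proof of the main theorem is in Sections~\ref{app:fair}--\ref{app:main} of the Appendix.

\section{Preliminary}\label{sec:prelim}

Let $X\in\mathcal X$ be the feature, $A\in\{0,1\}$ the sensitive attribute and $Y\in\{0,1\}$ the label. We assume $w_a:=\bP(Y=1,A=a)>0$, and write $\bP_a$ and $\bE_a$ for probability and expectation given $Y=1,A=a$. A classifier is a measurable function $\psi(x,a)\in[0,1]$, the probability of predicting $1$. Its mis-classification error is $R(\psi)=\bE[Y+(1-2Y)\psi]$.

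\begin{definition}[Score-based classifier]
Fix a measurable score $f:\mathcal X\times\{0,1\}\to[0,1]$. A pair of thresholds $t=(t_0,t_1)$ defines the classifier $\phi_t(x,a)=\1\{f(x,a)>t_a\}$.
\end{definition}

\begin{definition}[Equality of Opportunity \cite{hardt}]
Let $\DEOO(\psi)=\bE_1\psi-\bE_0\psi$. We call $\psi$ \emph{$\alpha$-fair} if $|\DEOO(\psi)|\le\alpha$. The fair Bayes-optimal classifier $\phi^*_\alpha$ minimizes $R$ among $\alpha$-fair classifiers.
\end{definition}

The accuracy bound is expressed through the concentration of the Bayes score $f^*(x,a)=\bP(Y=1\mid X=x,A=a)$.

\begin{definition}[Modulus]\label{def:mod}
A modulus of $f^*$ is a function $\Fp$, with $\Fp(r)\to0$ as $r\downarrow0$, such that for all $r>0$ and $s_0,s_1\in\mathbb R$,
\begin{align}
\bP_a(s_a\le f^*\le s_a+r)&\le \Fp(r)\qquad(a=0,1),\label{eq:mod1}\\
\bP(s_A\le f^*\le s_A+r)&\le \Fp(r).\label{eq:mod2}
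\end{align}
\end{definition}

These are the two ways in which $\Fp$ is used in \cite[Section A.4]{fairee}, where it bounds changes in $\DEOO$ and in $R$ respectively. Section~\ref{sec:variant} treats the case where only \eqref{eq:mod1} is assumed.

\textbf{Additional Notation.} We put $[m]=\{1,\dots,m\}$ and $F_a(s)=\bP_a(f\le s)$, so that
\[
\DEOO(\phi_t)=F_0(t_0)-F_1(t_1).
\]
We use two classical facts about a real random variable $Z$ with an arbitrary distribution function $G$. First, if $U$ is uniform on $[0,1]$ and independent of $Z$, then $G(Z-)+U\,(G(Z)-G(Z-))$ is uniform on $[0,1]$. This is the probability integral transform \cite{ruschendorf}. Second, the empirical distribution function $G_m$ of $m$ independent copies of $Z$ satisfies the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart}:
\[
\bP\big(\sup\nolimits_s|G_m(s)-G(s)|>\rho\big)\le2e^{-2m\rho^2}\qquad(\rho>0).
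\]

\section{FaiREE: A Duality Based Analysis}\label{sec:main}

\subsection{The general pipeline of the algorithm}

We recall the algorithm of \cite{fairee}. It receives the score $f$, a level $\alpha\in(0,1)$, a tolerance $\delta>0$, and $n$ independent copies $(X_i,A_i,Y_i)$ of $(X,A,Y)$. Let $n^{y,a}$ count the observations with label $y$ in group $a$, and abbreviate $n_a=n^{1,a}$.

\medskip
\noindent\textbf{Step 1: Scoring.} Sort the scores of the positive observations in group $a$ as $T^a=\{t^a_{(1)}\le\dots\le t^a_{(n_a)}\}$. For $k=(k_0,k_1)\in[n_0]\times[n_1]$, let $\hat\phi_k(x,a)=\1\{f(x,a)>t^a_{(k_a)}\}$. To break ties, each point, including the test point, carries an independent uniform variable $U$, and the pairs $(f,U)$ are compared lexicographically. If $F_0$ and $F_1$ are continuous, this almost surely has no effect and we ignore it.

\medskip
\noindent\textbf{Step 2: Candidate Set Construction.} For independent $Q_a\sim\mathrm{Beta}(k_a,n_a-k_a+1)$, put
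\[
L(k)=\bP(|Q_0-Q_1|>\alpha),\qquad K=\{k:L(k)\le\delta\},\qquad M=|K|.
\]
The search is restricted to a curve. Let $u(k_0)$ be the rank of an element of $T^1$ nearest to $h(t^0_{(k_0)},n_0/n_1)$, where
\[
h(s,r)=\frac1{2-r(1/s-2)},
\]
and choose $u(k_0)$ arbitrarily if this value is undefined. The reduced candidate set is $K'=\{k\in K:k_1=u(k_0)\}$.

\medskip
\noindent\textbf{Step 3: Candidate Selection.} The output $\hat\phi$ is $\hat\phi_k$ for a pair $k\in K'$ that minimizes
\[
\hat e(k)=\frac1n\sum_{a=0}^1\Big(\frac{n_ak_a}{n_a+1}+\#\{i:Y_i=0,\ A_i=a,\ f(X_i,a)>t^a_{(k_a)}\}\Big).
\]
If $K'$ is empty, we let $\hat\phi\equiv0$.\footnote{In \cite{fairee}, $L(k)$ is written as the sum over $a$ of the expected binomial tails $\sum_{j\ge k_a}\binom{n_a}{j}q^j(1-q)^{n_a-j}$ at $q=Q_{1-a}-\alpha$, where a negative $q$ must be read as $0$. Each tail equals $\bP(Q_a<q)$, so the two forms agree. The signs in $\hat e$ are those of \cite[Section A.3]{fairee}; three of them are misprinted in the main text there.}

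\subsection{Guarantee for Equality of Opportunity}

\subsubsection{Candidate Set Construction}

The first ingredient says that $L(k)$ is the probability that $\hat\phi_k$ is unfair, and that it is small when the relative ranks are close.

\begin{proposition}\label{prop:fair}
Conditionally on $(A_i,Y_i)_{i\le n}$, every $k\in[n_0]\times[n_1]$ satisfies $\bP(|\DEOO(\hat\phi_k)|\ge\alpha)=L(k)$. If $|k_0/n_0-k_1/n_1|\le\alpha-2\kappa$ with $\kappa>0$, then
\begin{equation}\label{eq:L}
L(k)\le2e^{-2n_0\kappa^2}+2e^{-2n_1\kappa^2}.
\end{equation}
\end{proposition}

The second ingredient is the main step, and it involves no data. The curve of Step 2 contains thresholds that are fair and nearly optimal for the given score $f$.

\begin{lemma}\label{lem:dual}
Suppose that $F_0,F_1$ are continuous, $\Fp$ is a modulus of $f^*$, and $\|f-f^*\|_\infty\le\epsilon_0$ with $\epsilon_0>0$. For every $\alpha'\ge0$ there is $t\in(0,1]^2$ with $t_1=h(t_0,w_0/w_1)$ such that $\phi_t$ is $\alpha'$-fair and
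\[
R(\phi_t)\le R(\psi)+2\Fp(2\epsilon_0)\qquad\text{for every $\alpha'$-fair classifier }\psi.
\]
\end{lemma}

\subsubsection{Candidate Selection}

The third ingredient says that FaiREE does almost as well as any point of the curve that meets the constraint strictly.

\begin{proposition}\label{prop:select}
Suppose that $F_0,F_1$ are continuous, $F_0$ is strictly increasing on $[0,1]$, $f^*>0$ almost surely, and $\delta\ge c_0/n^2$ for a constant $c_0>0$. Let $t\in(0,1]^2$ satisfy $t_1=h(t_0,w_0/w_1)$ and $|\DEOO(\phi_t)|<\alpha$. For every $\delta'>0$ there is $c\in(0,1)$ such that, for all $n$,
\[
\bP\big(R(\hat\phi)>R(\phi_t)+\delta'\big)\le8c^n.
\]
\end{proposition}

Together, the three statements give the main theorem of \cite{fairee}.

\begin{theorem}\label{thm:main}
Let $0\le\alpha'<\alpha$ and $c_0>0$. Let $\delta=c_0/M$, or more generally let $\delta$ be any function of the counts $n^{y,a}$ with $\delta\ge c_0/n^2$ and $M\delta\le c_0$. The output $\hat\phi$ of FaiREE has the following properties.
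\begin{enumerate}
\item[(1).] For every distribution and every score, $|\DEOO(\hat\phi)|<\alpha$ with probability at least $1-c_0$.
\item[(2).] Suppose that $F_0,F_1$ are continuous, $F_0$ is strictly increasing on $[0,1]$, and $\Fp$ is a modulus of $f^*$. For any $\delta',\epsilon_0>0$ with $\|f-f^*\|_\infty\le\epsilon_0$, there is $c\in(0,1)$, independent of $n$, such that
\[
R(\hat\phi)-R(\phi^*_{\alpha'})\le2\Fp(2\epsilon_0)+\delta'
\]
with probability at least $1-8c^n$, which exceeds $1-8c^{\min_{y,a}n^{y,a}}$.
\end{enumerate}
\end{theorem}

\textbf{Remark}: In \cite{fairee}, part (2) assumes that $f$ and $f^*$ have continuous densities under each $\bP_a$. The lemma preceding the theorem there asserts that such a law has a positive lower modulus $F_{(-)}$, and hence a strictly increasing distribution function. This does not follow from continuity of the density, so we list it as a hypothesis. We need it only for $F_0$, which is also the law to which \cite[Section A.5]{fairee} applies it. As in that proof, $c$ depends on the distribution, the score and the fixed parameters.

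The original statement also assumes $\min\{n_0,n_1\}\ge\lceil\log(\delta/2)/\log(1-\alpha)\rceil$. This ensures $M\ge1$, since $L(n_0,n_1)\le(1-\alpha)^{n_0}+(1-\alpha)^{n_1}$, and it is not otherwise needed. We allow a general $\delta$ because $M$ itself depends on $\delta$. The choice $\delta=c_0/n^2$ is always admissible.

\section{Application to More Settings}\label{sec:more}

\subsection{A modulus for the positive class only}\label{sec:variant}

One may prefer to let $\Fp$ control only the laws of $f^*$ under $\bP_0$ and $\bP_1$. The accuracy bound is then false for unrestricted $\epsilon_0$, as Model 3 below shows. A small change to our argument proves it in the following range.

\begin{theorem}\label{thm:variant}
If $2\Fp(2\epsilon_0)<\alpha$, then Theorem~\ref{thm:main} holds without requirement \eqref{eq:mod2} on $\Fp$.
\end{theorem}

The proof in \cite{fairee} uses both \eqref{eq:mod2} and the stronger restriction $2\Fp(2\epsilon_0)<\alpha-\alpha'$. By Theorems~\ref{thm:main} and~\ref{thm:variant}, either one is enough.

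\subsection{On comparing the two proofs}

Table~\ref{tab} shows what replaces each step of the original accuracy proof. In exchange for the shorter argument, the constant $c$ is not explicit. The theorem asserts only its existence.

\begin{table}[htbp]
\small
\caption{The steps in the two proofs of part (2).}\label{tab}
\begin{center}
\begin{tabular}{p{0.2\textwidth}p{0.35\textwidth}p{0.33\textwidth}}
\toprule
Step & Proof in \cite{fairee} & This paper\\
\midrule
Reference thresholds & Description of $\phi^*_{\alpha'}$ from \cite{zeng} & Intermediate value theorem\\
Their fairness & Perturbation bound for small $\epsilon_0$ & Holds by construction\\
Their error & Perturbation from $f^*$ to $f$ & Weak duality\\
Reaching $K'$ & Two-sided expansion of $h$ & Continuity of $h$\\
Sampling error & Beta tails, Hoeffding, DKW, and a union bound over candidates & DKW\\
\bottomrule
\end{tabular}
\end{center}
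\end{table}

\section{Examples}\label{sec:examples}

In this section, we show that the provisions made above cannot be omitted. The proofs of the theorems do not depend on these examples. We take $\delta$ as in Theorem~\ref{thm:main} with $c_0<1$, and let $n\to\infty$. Statements about large $n$ hold almost surely.

\medskip
\noindent\textbf{Model 1 (ties).} Let $f=1/2$ throughout group $0$, let $f$ be uniform on $[0,1]$ under $\bP_1$, and let $\alpha<1/2$. Suppose that ties are not broken. Since $h(1/2,r)=1/2$, the rank $u(k_0)$ does not depend on $k_0$, and $u(k_0)/n_1\to1/2$. By \eqref{eq:L}, $K'$ eventually contains the pair with $k_0=\lceil n_0/2\rceil$. Every candidate rejects all of group $0$, so $\DEOO(\hat\phi)\to1/2$ and part (1) fails.

\medskip
\noindent\textbf{Model 2 (a gap in the support).} Let $f=f^*$, $w_0=w_1$ and $\alpha'>0$. Let $f^*$ have a continuous density supported in $[0.8,0.9]$ in group $0$, and one supported in $[0.4,0.45]$ in group $1$. Since $h(s,1)\le4/11<0.4$ for $s\ge0.8$, eventually $u\equiv1$, and $(1,1)\in K'$ by \eqref{eq:L}. The output thus accepts all but a vanishing fraction of group $1$. Accepting everyone is optimal in group $0$, so $R(\hat\phi)\ge R(1)-o(1)$, where $1$ is the constant classifier.

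Now reject a subset of group $1$ of $\bP_1$-probability $\alpha'$ and accept everything else. This rule is $\alpha'$-fair, and its error is at most $R(1)-w_1\alpha'(1/0.45-2)$. As $\epsilon_0$ and $\delta'$ can be arbitrarily small, part (2) fails, although all the densities are continuous.

\medskip
\noindent\textbf{Model 3 (no control of the negative class).} Let the groups be equally likely. In group $1$, let $f=f^*$ have a fixed continuous density supported in $[3/4,1]$. In group $0$, with probability $\gamma$ let $f=f^*$ be uniform on $[0,1]$, and otherwise let $f^*=0$ and $f=\epsilon_0$. Then $F_0(s)=s^2$, and \eqref{eq:mod1} holds with $\Fp(r)=Cr$, where $C$ does not depend on $\gamma$ or $\epsilon_0$. Choose $\epsilon_0,\delta'$ with $4C\epsilon_0+\delta'<3/16$, and let $\alpha<\epsilon_0^2$. Finally, take $\gamma\le1/4$ so small that $0<h(\epsilon_0,w_0/w_1)<3/4$, which is possible because $w_0=\gamma/4$.

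For large $n$, a candidate whose threshold in group $0$ is at least $\epsilon_0$ has $k_1=1$, and hence $\DEOO\ge\epsilon_0^2-o(1)>\alpha$. By part (1), with probability at least $1-c_0-o(1)$ the output therefore either is the constant $0$ or accepts every point with $f^*=0$. In both cases $R(\hat\phi)\ge3/8$. The classifier $\1\{f^*>0\}$ is $0$-fair and has error at most $1/8+\gamma/4\le3/16$. So part (2) fails if \eqref{eq:mod2} is dropped and $\epsilon_0$ is unrestricted.

\section{Conclusion and discussion}

We have proved the guarantee of FaiREE for Equality of Opportunity by comparing the algorithm with a classifier built from its own input score. The comparison needs neither the form of the fair Bayes-optimal classifier nor any stability of its thresholds. Our choice of multiplier relies on there being a single constraint, and we make no claim about Equalized Odds, which has two.

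\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:fair}}\label{app:fair}

\begin{proof}
In group $a$, a threshold $s$ with tie-breaking value $v$ has false negative rate $\bP_a(f<s)+v\,\bP_a(f=s)$. This function of $(s,v)$ is nondecreasing in the lexicographic order. By the probability integral transform, it maps the positive observations of group $a$ to independent uniform variables. The two false negative rates of $\hat\phi_k$ are therefore uniform order statistics, distributed as $(Q_0,Q_1)$. Their difference is $\DEOO(\hat\phi_k)$ and has no atoms, which proves the first claim.

The empirical distribution function of $n_a$ uniform variables equals $k_a/n_a$ at their $k_a$-th order statistic. Hence DKW gives $\bP(|Q_a-k_a/n_a|>\kappa)\le2e^{-2n_a\kappa^2}$, and \eqref{eq:L} follows from the triangle inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

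\begin{proof}
For $\lambda\in[-w_0,w_1]$, define $t\in(0,1]^2$ by
\begin{equation}\label{eq:curve}
w_0/t_0=2w_0+\lambda,\qquad w_1/t_1=2w_1-\lambda.
\end{equation}
Then $t_1=h(t_0,w_0/w_1)$. Since $\bE_a\psi=\bE[Y\1\{A=a\}\psi]/w_a$, every classifier $\psi$ satisfies
\begin{equation}\label{eq:lagrange}
R(\psi)+\lambda\,\DEOO(\psi)=\bE Y+\bE[(1-Y/t_A)\psi]=\bE Y+\bE[(1-f^*/t_A)\psi].
\end{equation}

The function $d(\lambda)=\DEOO(\phi_t)=F_0(t_0)-F_1(t_1)$ is continuous. At $\lambda=-w_0$ we have $t_0=1$ and $d\ge0$. At $\lambda=w_1$ we have $t_1=1$ and $d\le0$. If $d(0)>\alpha'$, we can thus choose $\lambda>0$ with $d(\lambda)=\alpha'$. If $d(0)<-\alpha'$, choose $\lambda<0$ with $d(\lambda)=-\alpha'$. Otherwise take $\lambda=0$. In each case $\phi_t$ is $\alpha'$-fair, and for every $\alpha'$-fair $\psi$,
\begin{equation}\label{eq:slack}
\lambda\,\DEOO(\phi_t)=|\lambda|\alpha'\ge\lambda\,\DEOO(\psi).
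\end{equation}

Outside the event $I=\{|f^*-t_A|\le\epsilon_0\}$ we have $\phi_t=\1\{f^*>t_A\}$, so that $(1-f^*/t_A)(\phi_t-\psi)\le0$. Therefore \eqref{eq:lagrange} and \eqref{eq:slack} give
\begin{equation}\label{eq:gap}
R(\phi_t)-R(\psi)\le\bE\big[(1-f^*/t_A)(\phi_t-\psi)\big]\le\bE\big[\,|1-f^*/t_A|\,\1_I\big].
\end{equation}
Finally, $|1-f^*/t_A|\le1+f^*(1/t_A-1)$. By \eqref{eq:curve}, the right side of \eqref{eq:gap} is at most
\[
\bP(I)+(w_0+\lambda)\bP_0(I)+(w_1-\lambda)\bP_1(I)\le(1+w_0+w_1)\Fp(2\epsilon_0)\le2\Fp(2\epsilon_0).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:select}}\label{app:select}

\begin{proof}
We discard the null set of samples with ties in $T^0$ or $T^1$. Let $\hat\bP$ be the empirical measure, and put
\[
\Delta=\max_{y,a}\,\sup_s\,\big|(\hat\bP-\bP)(f\le s,\,Y=y,\,A=a)\big|.
\]
For each $(y,a)$, apply DKW to the variable that equals $f$ on $\{Y=y,A=a\}$ and $2$ elsewhere. This gives $\bP(\Delta>\rho)\le8e^{-2n\rho^2}$. It now suffices to prove a deterministic claim:
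\begin{quote}
along any sequence of samples with $n\to\infty$ and $\Delta\to0$, we have $\limsup R(\hat\phi)\le R(\phi_t)$.
\end{quote}
Indeed, the claim yields $\rho\in(0,1]$ such that $R(\hat\phi)\le R(\phi_t)+\delta'$ whenever $n\ge1/\rho$ and $\Delta\le\rho$. Otherwise, violating samples for $\rho=1,\frac12,\frac13,\dots$ would contradict it. We then take $c=e^{-2\rho^2}$, and note that $8c^n>1$ when $n<1/\rho$.

Fix such a sequence. By the definition of $\Delta$, we have $n_a/n\to w_a$ and, for all $k$,
\begin{equation}\label{eq:unif}
\big|k_a/n-w_aF_a(t^a_{(k_a)})\big|\le\Delta,\qquad|\hat e(k)-R(\hat\phi_k)|\le6\Delta+2/n.
\end{equation}
The second bound holds because $\hat e(k)$ is within $2/n$ of the empirical error of $\hat\phi_k$.

We round $t$ to a pair of ranks. Moving a real number to a nearest element of $T^a$ changes $F_a$ by at most $2\Delta/w_a$, since no element of $T^a$ lies strictly between the two. Let $k_0$ be the rank of an element of $T^0$ nearest to $t_0$, and let $k_1=u(k_0)$. Then $F_0(t^0_{(k_0)})\to F_0(t_0)$, and strict monotonicity gives $t^0_{(k_0)}\to t_0$. The function $h$ is continuous at $(t_0,w_0/w_1)$, so $h(t^0_{(k_0)},n_0/n_1)\to t_1$. Rounding this value in $T^1$, we obtain
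\begin{equation}\label{eq:conv}
F_a(t^a_{(k_a)})\to F_a(t_a)\qquad(a=0,1).
\end{equation}

This pair is eventually a candidate. By \eqref{eq:unif} and \eqref{eq:conv}, $k_0/n_0-k_1/n_1\to\DEOO(\phi_t)\in(-\alpha,\alpha)$. By \eqref{eq:L}, $L(k)$ is exponentially small in $n$. So eventually $L(k)\le c_0/n^2\le\delta$ and $k\in K'$.

Its error tends to $R(\phi_t)$. Let $E$ be the event that $\hat\phi_k$ and $\phi_t$ disagree on the test point. For every $r>0$,
\[
r\,\bP(E,\,f^*>r)\le\bE[f^*\1_E]=\sum_aw_a\big|F_a(t^a_{(k_a)})-F_a(t_a)\big|\to0.
\]
Letting $r\downarrow0$ gives $\bP(E,\,f^*>0)\to0$. Since $f^*>0$ almost surely, $\bP(E)\to0$.

As the output minimizes $\hat e$ over $K'$, \eqref{eq:unif} now gives
\[
R(\hat\phi)\le\hat e(k)+o(1)=R(\hat\phi_k)+o(1)=R(\phi_t)+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The choice $\delta=c_0/M$ meets the general conditions because $M\le n^2$.

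(1). Given $(A_i,Y_i)_{i\le n}$, the set $K$ is fixed. By Proposition~\ref{prop:fair}, the probability that some $k\in K$ has $|\DEOO(\hat\phi_k)|\ge\alpha$ is at most $M\delta\le c_0$. The output is either $\hat\phi_k$ with $k\in K'\subseteq K$, or the constant $0$, which is $0$-fair.

(2). Letting $r\downarrow0$ in \eqref{eq:mod2} shows that $f^*>0$ almost surely. Take $t$ from Lemma~\ref{lem:dual}, so that $|\DEOO(\phi_t)|\le\alpha'<\alpha$ and $R(\phi_t)\le R(\phi^*_{\alpha'})+2\Fp(2\epsilon_0)$. Now apply Proposition~\ref{prop:select}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:variant}}

\begin{proof}
We used \eqref{eq:mod2} twice: to bound \eqref{eq:gap}, and to ensure $\bP(E,\,f^*=0)=0$ in Section~\ref{app:select}. We replace these two steps.

Write $\omega=\Fp(2\epsilon_0)$. Raising $\alpha'$ cannot increase $R(\phi^*_{\alpha'})$, so we may assume $2\omega<\alpha'<\alpha$. By \eqref{eq:mod1}, any two intervals of length $2\epsilon_0$ together contain $f^*$ with $\bP_a$-probability at most $2\omega<\alpha'<1$. Applying this to $[0,4\epsilon_0]$ and to $[0,2\epsilon_0]\cup[1-2\epsilon_0,1]$, we get
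\begin{equation}\label{eq:small}
4\epsilon_0<1,\qquad F_a(2\epsilon_0)<\alpha',\qquad\bP_1(\epsilon_0<f<1-\epsilon_0)>0.
\end{equation}

Take $\lambda$ and $t$ as in Section~\ref{app:dual}. If $t_a<1/2$, the choice of $\lambda$ gives $F_a(t_a)=F_{1-a}(t_{1-a})+\alpha'\ge\alpha'$. By \eqref{eq:small}, it follows that $t_a>2\epsilon_0$, whether or not $t_a<1/2$. On $I$ we then have $f^*\ge t_A/2$, and so $|1-f^*/t_A|\le f^*/t_A$. The right side of \eqref{eq:gap} is therefore at most
\[
(w_0/t_0+w_1/t_1)\,\omega=2(w_0+w_1)\,\omega\le2\omega.
\]

On $\{f^*=0\}$ we have $f\le\epsilon_0$, so $\phi_t$ predicts $0$ there. It remains to show that both thresholds of the classifier $\hat\phi_k$ in Section~\ref{app:select} eventually exceed $\epsilon_0$. In group $0$ this holds because $t^0_{(k_0)}\to t_0$. If $t_1<1/2$, it holds in group $1$ by \eqref{eq:conv}, because $F_1(t_1)\ge\alpha'>F_1(\epsilon_0)$. Suppose that $t_1\ge1/2$. By \eqref{eq:small}, some fixed compact interval $J\subset(\epsilon_0,1-\epsilon_0)$ eventually meets $T^1$. Every point of $J$ is eventually closer to $h(t^0_{(k_0)},n_0/n_1)=t_1+o(1)$ than any point of $[0,\epsilon_0]$ is. Hence $t^1_{(k_1)}>\epsilon_0$.
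\end{proof}

\end{document}
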